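# The price of a constant false alarm rate: sharp optimality of GLRT with arbitrary Fisher information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detector that minimizes the probability of error under a constant false alarm rate (CFAR) constraint. Diskin, Beer, Okun and Wiesel identified it asymptotically with the generalized likelihood ratio test (GLRT) when the Fisher information matrix is block diagonal, and left the general case open. We prove the equivalence for every nonsingular Fisher information matrix and determine the size of the remaining gap. Suppose there are $N$ samples and the false alarm rate may vary by a factor $e^\varepsilon$. For smooth densities, the ratio of the two error probabilities is $1+D_\varepsilon/\log N+C/N$ up to smaller terms, with explicit $D_\varepsilon$ and $C$. This covers all tolerances from any negative power of $N$ to infinity, where $D_\varepsilon$ becomes a Kullback–Leibler divergence. It extends to exact CFAR when the null hypothesis is a full exponential family. An example shows that some tolerance is necessary in general.

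## 1. Introduction

Learned detectors are trained to minimize an average error, and so they approximate Bayes tests. Their false alarm rates usually change with the environment, which many applications cannot accept. Diskin, Beer, Okun and Wiesel [1] therefore proposed minimizing the error subject to a CFAR constraint, and called the solution CLRT. Their main theorem states that CLRT is asymptotically equivalent to GLRT if the Fisher information matrix (FIM) is block diagonal. The proof compares GLRT with a detector that knows the nuisance parameters, and this comparison fails for a general FIM. It treats GLRT as CFAR in the limit and gives no rate.

The classical theory of GLRT concerns a fixed false alarm rate. There, GLRT asymptotically maximizes power averaged over information ellipsoids [2], and higher order comparisons of the associated confidence sets are available [3]. The minimum error problem is different because its optimal false alarm rate tends to zero polynomially. Without a CFAR constraint, the leading term of the error was studied in [4, 5]; see [6] for a recent treatment of the threshold. Priors for which the Bayes factor reduces to a penalized GLRT appear in [7].

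In statistics, CFAR tests are called similar. Tests that maximize average power under similarity or worst case constraints are characterized in [8, 9, 10]. Our lower bound follows the least favorable prior argument used in [9, 10]. We find an explicit prior for which that bound is attained to high order.

Our contributions are:

- We remove the block diagonal assumption. CLRT and GLRT agree on all but a vanishing fraction of their false alarms.
- We determine the asymptotic tradeoff between CFAR and accuracy. The relative price of CFAR is a Kullback–Leibler divergence divided by $\log N$.
- We compute the $1/N$ term of the relative gap between GLRT and CLRT, and give a corrected GLRT that closes it.
- We attain the same bound with exact CFAR for exponential null families. We also give a smooth model with block diagonal FIM in which every exactly CFAR rule is useless.

Section 2 sets up the problem, Section 3 defines the detectors and states the results, and Section 4 discusses limitations. The assumptions and proofs are in the appendix.

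## 2. Problem formulation

We observe $N$ i.i.d. samples $\boldsymbol x=(x_1,\dots,x_N)$ from $p(x;z)$. The parameter $z=(\theta,\eta)$ lies in an open set $\mathcal Z=\Theta\times H\subset\mathbb R^d\times\mathbb R^k$ with $0\in\Theta$. The hypotheses are

$$y=0:\ \theta=0,\qquad y=1:\ \theta\ne0,$$

and $\eta$ is a nuisance parameter. Write $\ell=\log p$ and $L(z)=N^{-1}\sum_i\ell(x_i;z)$. Let $I(z)$ be the FIM of one sample, and put

$$J(\eta)=\big(I_{\theta\theta}-I_{\theta\eta}I_{\eta\eta}^{-1}I_{\eta\theta}\big)(0,\eta).$$

> **Running example:** A target is observed with an interferer and noise of unknown scale,
> $$x_i=A\boldsymbol s+B\boldsymbol c+\sigma\boldsymbol n_i .$$
> The $\boldsymbol n_i$ are standard Gaussian vectors, and $\boldsymbol s,\boldsymbol c$ are known unit vectors with $\rho=\boldsymbol s^\top\boldsymbol c\in(-1,1)$. Here $\theta=A$, $\eta=(B,\sigma)$ and $J=(1-\rho^2)/\sigma^2$. The FIM is block diagonal only if $\rho=0$.

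A rule $\psi(\boldsymbol x)\in[0,1]$ gives the probability of deciding $y=1$. Its false positive rate (FPR) is $\alpha_\psi(\eta)=\mathbb E_{0,\eta}\psi$. Fix a compact set $K\subset H$ of environments.

**Definition 1.** A rule is *$\varepsilon$-CFAR* if $\alpha_\psi(\eta)\le e^\varepsilon\alpha_\psi(\eta')$ for all $\eta,\eta'\in K$. The case $\varepsilon=0$ is exact CFAR, and $\varepsilon=\infty$ means no constraint.

In [1], a statistic must have constant FPR at all thresholds. This leads to the same decision rules, since a binary decision can serve as its own statistic. Our lower bounds allow randomized rules. Our constructions use randomization only in Theorem 3.

## 3. Model based detectors

### 3.1 Classical detectors

Let $\hat z=(\hat\theta,\hat\eta)$ and $\tilde z=(0,\tilde\eta)$ be the unrestricted and restricted maximum likelihood estimates. GLRT thresholds

$$W=2N\Big[\sup_{\mathcal Z}L-\sup_{\theta=0}L\Big].$$

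Under $y=0$, $W$ is asymptotically $\chi^2_d$. The mean of its Edgeworth expansion is $d+\beta(\eta)/N+\cdots$, which defines the Bartlett coefficient $\beta$ [11].

### 3.2 Bayesian detectors

Let $q_0,q_1>0$ be the prior probabilities of the hypotheses. As in [1], the priors do not depend on $N$, and $\eta$ has the same density $\pi_0$ under both hypotheses. Under $y=1$ the joint density is $\pi_1(\theta,\eta)=\pi_0(\eta)\pi(\theta|\eta)$. The probability of error is

$$R(\psi)=q_0\int\alpha_\psi\,\pi_0\,d\eta+q_1\int\mathbb E_z(1-\psi)\,\pi_1\,dz .$$

Its unconstrained minimizer is the Bayesian likelihood ratio test (BLRT).

The error of an exactly CFAR rule is unchanged if we replace the null prior by any other prior on $K$. The useful replacement is

$$\pi_*=e^{f_*}\pi_0,\qquad f_*(\eta)=\log\frac{\pi(0|\eta)}{\kappa\sqrt{\det J(\eta)}},$$

where $\kappa$ makes $\int\pi_*=1$. With this null prior, BLRT is close to GLRT at the threshold

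$$\gamma=d\log\frac N{2\pi}+2\log\frac{q_0}{q_1\kappa}.$$

We write $\psi_G=1\{W\ge\gamma\}$, $R_{\rm GLRT}=R(\psi_G)$ and $\alpha=\Pr(\chi_d^2\ge\gamma)\asymp N^{-d/2}\gamma^{d/2-1}$.

### 3.3 Our results: the CFAR Bayesian detector

CLRT with tolerance $\varepsilon$ is a minimizer in

$$R_{\rm CLRT}(\varepsilon)=\min\{R(\psi):\psi\text{ is }\varepsilon\text{-CFAR}\}.$$

The minimum exists by weak-* compactness. With $\operatorname{osc}f=\sup_Kf-\inf_Kf$, define

$$\mathcal D(f)=\int f\pi_*-\int(e^f-1)\pi_0,\qquad D_\varepsilon=\sup\{\mathcal D(f):f\text{ bounded},\ \operatorname{osc}f\le\varepsilon\}.$$

This is a restricted form of the variational formula for the Kullback–Leibler divergence. It equals $\mathrm{KL}(\pi_*\|\pi_0)$ once $\varepsilon\ge\operatorname{osc}f_*$. It is at most $\frac\varepsilon2\int|\pi_*-\pi_0|$, with asymptotic equality as $\varepsilon\to0$.

Assumptions (A1)–(A4) in the appendix concern smoothness, consistency and the priors. They allow discrete data and any nonsingular FIM. No weak signal assumption is made.

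**Theorem 1.** *Assume (A1)–(A4). GLRT has FPR $\alpha(1+o(1))$ uniformly on $K$, and $R_{\rm GLRT}\sim q_0\alpha\log N$. For each fixed $\varepsilon\in(0,\infty]$,*

$$\frac{R_{\rm GLRT}}{R_{\rm CLRT}(\varepsilon)}=1+\frac{D_\varepsilon+o(1)}{\log N}.$$

*If $\varepsilon_N\to0$, then $R_{\rm GLRT}\le R_{\rm CLRT}(\varepsilon_N)+o(\alpha)$. Moreover, every $\varepsilon_N$-CFAR rule with error at most $R_{\rm GLRT}+o(\alpha)$ disagrees with GLRT with probability $o(\alpha)$.*

The last probability is taken under the priors. The statement applies to CLRT whenever $\varepsilon_N\to0$ slowly enough for GLRT to be feasible, so it gives the equivalence of [1] for a general FIM. The precision $o(\alpha)$ matters: even BLRT has the same leading error as GLRT, and it gains $q_0\alpha(\mathrm{KL}(\pi_*\|\pi_0)+o(1))$.

To describe the next term, define at $z=(0,\eta)$, wherever $\pi_0(\eta)>0$,

$$T=\begin{pmatrix}\mathrm{Id}\\-I_{\eta\eta}^{-1}I_{\eta\theta}\end{pmatrix}J^{-1/2},\qquad \ell_e=T^\top\nabla_z\ell,$$

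$$b(\eta)=T^\top\nabla_z\log\frac{\pi_1}{\sqrt{\det I}}-\frac12\,\mathbb E_z\Big[\ell_e\operatorname{tr}\big(I_{\eta\eta}^{-1}\nabla^2_{\eta\eta}\ell\big)\Big].\tag{1}$$

Here $\ell_e$ is the standardized efficient score. Related expressions occur in adjusted profile likelihoods and matching priors [13, 14]. Put

$$C_b=\int|b|^2\pi_*,\qquad C_\beta=\int\beta\,(\pi_0-\pi_*).$$

The additional assumption (A5) says that the data have a smooth density.

**Theorem 2.** *Assume (A1)–(A5), and let $N^{-m}\le\varepsilon_N\le\infty$ for some fixed $m>0$. Then*

$$\boxed{\ \frac{R_{\rm GLRT}}{R_{\rm CLRT}(\varepsilon_N)}=1+\frac{D_{\varepsilon_N}}{\log N}+\frac{C_b+C_\beta}{2N}+o\Big(\frac{\min(\varepsilon_N,1)}{\log N}+\frac1N\Big).\ }\tag{2}$$

*GLRT is $O(\log N/N)$-CFAR, and changing its threshold reduces its error by at most $o(R_{\rm GLRT}/N)$. If $\varepsilon_N\to0$, CLRT and GLRT disagree with probability $O\big(\alpha\sqrt{\varepsilon_N+\log N/N}\big)$.*

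The term $D_\varepsilon$ is the gain from moving false alarms between environments. The term $C_\beta$ accounts for the departure of GLRT itself from CFAR, and it can be negative. The term $C_b$ is the gain from shifting the acceptance region. The optimum is approached by rules of the form

$$\psi_{\xi,g}=1\Big\{\tfrac12(W-\gamma)+N^{-1/2}\xi(\tilde\eta)\cdot U+g(\tilde\eta)\ge0\Big\}.\tag{3}$$

Here $U\approx\sqrt NJ^{1/2}\hat\theta$ is a vector with $|U|^2=W$, the function $\xi$ approximates $b$, and $g$ sets the FPR.

**Theorem 3.** *Assume (A1)–(A5).*

1. *For $\varepsilon_N=0$, (2) holds with "$\le$".*
2. *It holds with equality if $\pi_1$ has compact support in $\mathcal Z$ and the null densities form a full regular exponential family of order $k$, parametrized diffeomorphically by $H$. The attaining rule has constant FPR on all of $H$.*
3. *There is a model satisfying (A1)–(A5), with block diagonal FIM, in which $R_{\rm CLRT}(0)=\min(q_0,q_1)$ for every $N$.*

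Part 3 shows that, in general models, the equivalence in [1] has to be read with an asymptotic CFAR constraint.

> **Running example:** Take independent, compactly supported priors $p_A,p_B,p_\sigma$ satisfying (A4), with $p_A$ even. Then $\pi_*=\sigma\pi_0/\mathbb E\sigma$, and
> $$\mathrm{KL}(\pi_*\|\pi_0)=\frac{\mathbb E[\sigma\log\sigma]}{\mathbb E\sigma}-\log\mathbb E\sigma .$$
> GLRT is the $F$ test. It is exactly CFAR, so $C_\beta=0$. The expectation in (1) vanishes by reflecting the noise along $\boldsymbol s-\rho\boldsymbol c$, which leaves $b=-\rho\sigma(1-\rho^2)^{-1/2}p_B'/p_B$. Theorem 3 gives
> $$N\Big(\frac{R_{\rm GLRT}}{R_{\rm CLRT}(0)}-1\Big)\to\frac{\rho^2}{2(1-\rho^2)}\,\frac{\mathbb E\sigma^3}{\mathbb E\sigma}\int\frac{(p_B')^2}{p_B}.$$
> The limit is positive exactly when the FIM is not block diagonal.

## 4. Discussion and future work

With enough data, a learned detector can improve on GLRT by a relative amount of order $1/\log N$ only by giving up CFAR. Under a tight CFAR constraint the possible gain is of order $1/N$, and the rule (3) already achieves it.

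The results are asymptotic and keep the dimensions fixed. We assume all moments of the log likelihood derivatives, and a nuisance prior that tapers to zero at the edge of its support. The $1/N$ term is proved only for smooth densities. With exact CFAR, we show that it is attained only for exponential null families. Its value in other models with exact CFAR detectors, such as non-Gaussian scale families, is not determined here.

## Appendix

### A.1 Assumptions and approximations

A quantity is *negligible* if it is $O(N^{-m})$ for every $m$, uniformly in the parameters considered. We write "w.h.p." for "outside an event of negligible probability". We write $X\prec a$, or $X=O_\prec(a)$, if $|X|\le N^\delta a$ w.h.p. for every $\delta>0$. For functions of $\eta$, $\|\cdot\|$ is the supremum norm. The standard Gaussian density in any dimension is $\varphi$, and $K_1\subset H$ is any compact neighborhood of $K$.

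- **(A1)** $p(x;z)>0$ is $C^\infty$ in $z$. For every compact $\mathcal C\subset\mathcal Z$, multi-index $\nu\ge0$ and $m\ge1$,
$$\sup_{z\in\mathcal C}\mathbb E_z\sup_{z'\in\mathcal C}|\partial^\nu\ell(x;z')|^m<\infty .$$
- **(A2)** $I(z)$ is nonsingular on $\mathcal Z$.
- **(A3)** For each $\delta>0$ there is $c>0$ such that $\sup_{|z'-z|\ge\delta}L(z')\le L(z)-c$ w.h.p. under $P_z$. This holds uniformly on the support of $\pi_1$ and on each compact subset of $\mathcal Z$.
- **(A4)** $\pi_0\in C^2(\mathbb R^k)$ is supported in $K$, and $\pi_0^{1/3}$ is Lipschitz. The density $\pi(\theta|\eta)$ is $C^\infty$ on $\mathcal Z$ and positive at $\theta=0$.
- **(A5)** The sample space is a connected open subset of a Euclidean space, $p$ is a Lebesgue density, and $\ell$ is $C^\infty$ in $(x,z)$.

By the Sobolev inequality, (A1) permits differentiation under expectations. Assumption (A3) holds if $\mathcal Z$ is bounded and the model extends, identifiably and with (A1), to a neighborhood of its closure. By concavity it also holds in regular exponential families, including the running example. Assumption (A4) gives $|b|\le C\pi_0^{-1/3}$, so $C_b<\infty$.

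To define $U$, let $j=-\nabla^2L$, $j_t=j(\hat z+t(\tilde z-\hat z))$ and $\bar j=\int_0^1j_t\,dt$. Since $\nabla_\eta L$ vanishes at both estimates,

$$\hat z-\tilde z=\hat T\hat\theta,\qquad \hat T=\begin{pmatrix}\mathrm{Id}\\-\bar j_{\eta\eta}^{-1}\bar j_{\eta\theta}\end{pmatrix}.$$

Set $\hat J=2\int_0^1(1-t)\hat T^\top j_t\hat T\,dt$ and $U=\sqrt N\hat J^{1/2}\hat\theta$. Taylor's formula gives $|U|^2=W$. Where these formulas are undefined, choose any measurable $U,\tilde\eta$ with $|U|^2=W$, and decide $y=1$ if $W=\infty$. For bounded $\xi,g$ and large $N$,

$$1\{W\ge\gamma+C\}\le\psi_{\xi,g}\le1\{W\ge\gamma-C\}.\tag{4}$$

We use six approximations. The longer proofs follow those of the theorems.

**(B1) Localization.** *Under $P_z$ with $z\in\{0\}\times K_1$, the differences $\hat z-z$ and $\tilde z-z$, and every derivative of $L-\mathbb E_zL$ near $z$, are $O_\prec(N^{-1/2})$. The same holds for $z$ in the support of $\pi_1$ on the event $W\le4\gamma$.*

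*Proof.* If $\theta$ is bounded away from zero, (A3) makes $W\le4\gamma$ negligible. Otherwise $z$ lies in a compact set, and the inequalities of Rosenthal and Sobolev give the derivative bounds. Then $L$ is w.h.p. strongly concave on a fixed small ball around $z$. Together with (A3), this puts every $z'$ with $L(z')\ge L(z)-2\gamma/N$ within $O_\prec(N^{-1/2})$ of $z$. ∎

**(B2) Null distribution.** *The following hold under $P_{0,\eta}$, uniformly in $\eta\in K_1$.*

*(i) $\Pr(W\ge w)=(1+o(1))\Pr(\chi^2_d\ge w)$ uniformly for $w\le4\gamma$.*

*(ii) Assume (A5), and let $V=\sqrt NI_{\eta\eta}^{1/2}(\tilde\eta-\eta)$. For every $r$, the law of $(U,V)$ is within $O(N^{-r/2})$ in total variation of*

$$\varphi(u)\varphi(v)\sum_{i=0}^rN^{-i/2}P_i(u,v;\eta).\tag{5}$$

*Here $P_0=1$, and $P_i$ is a polynomial with the parity of $i$ and coefficients smooth in $\eta$.*

*Let $Y_0$ be a centered sum, normalized by $\sqrt N$, of a linear combination of derivatives of $\ell$ that is uncorrelated with the score. The law weighted by $1+Y_0^4$ has an expansion of the same form, with $P_0$ a bounded constant.*

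We always take $r$ large enough that the remainder is below the precision needed.

**(B3) Bartlett term.** *Under (A5), for $w=\gamma+O(1)$ and uniformly on $K$,*

$$P_{0,\eta}(W\ge w)=\Pr(\chi^2_d\ge w)\Big[1+\frac{\gamma\beta(\eta)}{2dN}+o\Big(\frac\gamma N\Big)\Big].$$

*Proof.* We use the Bartlett correction theorem [11, 12]: through order $1/N$, the Edgeworth expansion of the null law of $W$ equals that of $(1+\beta/(dN))\chi^2_d$. Integrate (5) over $|u|^2\ge w$. The term $i=1$ vanishes. The term $i=2$ is $\beta w/(dN)$ times the $\chi^2_d$ density at $w$, and this density is asymptotically half the tail probability. The other terms are $O(\alpha N^{-3/2}\gamma^C)$. ∎

For the next two statements, let $f=f_N$ be uniformly bounded and uniformly Lipschitz on $K$, and let $\lambda=e^{-f}\pi_*$. Let $M_\lambda$ and $M_1$ be the mixtures of the data distributions over the null weight $\lambda$ and over $\pi_1$. Denote their densities by $m_\lambda,m_1$, and use the subscript $*$ when $f=0$. Put

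$$\Lambda=\log\frac{q_1m_1}{q_0m_\lambda},\qquad\Omega=\{W\le4\gamma,\ \pi_0(\tilde\eta)\ge N^{-6/5}\}.$$

**(B4) Bayes ratio.** *Under $P_{0,\eta}$, w.h.p. on $\Omega$, we have $\Lambda=S+\Delta$, where*

$$S=\tfrac12(W-\gamma)+N^{-1/2}b(\tilde\eta)\cdot U+f(\tilde\eta),\qquad|\Delta|\le(1+|Y_0|)\,h(\tilde\eta).$$

*Here $Y_0$ is as in (B2), and $h=N^{-1/2}+N^{-0.61}\pi_0^{-1/2}+\min(2\|f\|,N^{-2/5})$.*

On $\Omega$, both $h(\tilde\eta)$ and $N^{-1/2}b(\tilde\eta)\cdot U$ are $O(N^{-0.01})$. Also

$$\int h^2\pi_*=o(\gamma/N+\|f\|).\tag{6}$$

Let $R(\psi;\lambda)=q_0\int\psi m_\lambda+q_1\int(1-\psi)m_1$. Its excess over its minimum is

$$X(\psi;\lambda)=q_0\int|e^\Lambda-1|\,\big|\psi-1\{\Lambda\ge0\}\big|\,dM_\lambda .\tag{7}$$

To treat Theorems 1 and 2 together, set $\varrho=\gamma/N$ when (A5) is assumed and $\varrho=1$ otherwise. In the second case, all terms containing $\gamma/N$ are absorbed in $o(\varrho)$.

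**(B5) Excess error.** *Under (A5), let $\xi$ be fixed and bounded, and let $g=g_N$ be uniformly bounded. Otherwise, let $\xi=0$ and let $g$ be fixed, smooth and bounded. With $\Psi(t)=e^{-t}-1+t$,*

$$\frac{X(\psi_{\xi,g};\lambda)}{q_0\alpha}=\int\Psi(f-g)\pi_*+\frac\gamma{2dN}\int|b-\xi|^2\pi_*+o(\|f\|+\|g\|^2+\varrho).\tag{8}$$

*For $f=0$, uniformly in $0<t\le1$,*

$$M_*(\Lambda\ge0)=O(\alpha),\qquad M_*(|\Lambda|\le t)\le C\alpha\big(t+o(\sqrt\varrho)\big).\tag{9}$$

*Finally, for $c\in\{1,2\}$,*

$$q_1M_1(W<c\gamma)\sim c^{d/2}q_0\alpha\gamma/d.\tag{10}$$

**(B6) Calibration.** *Assume (A5). Let $\xi$ be smooth and compactly supported. Let $g_0=g_{0,N}$ and each of its derivatives be bounded on $\mathbb R^k$, uniformly in $N$. For every $m$ there is $g$ such that $\|g-g_0\|=o(\|g_0\|)+O(N^{-3/4})$ and $\psi_{\xi,g}$ has FPR $\alpha e^{g_0(\eta)}(1+O(N^{-m}))$ on $K$.*

### A.2 Proof of Theorem 1

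The claims about GLRT follow from (B2)(i) and (10). Let $R_*=\min_\psi R(\psi;\pi_*)$. By (8), (B2)(i) and (B3),

$$R_{\rm GLRT}-R_*=q_0\alpha\Big[\frac{\gamma(C_b+C_\beta)}{2dN}+o(\varrho)\Big].\tag{11}$$

**Lower bound.** Let $\varepsilon=\varepsilon_N\in[0,\infty]$ be arbitrary, and put $\bar\varepsilon=\min(\varepsilon,1)$. For finite $\varepsilon$, let $f$ be $f_*$ clipped to $[t,t+\varepsilon]$. By continuity we can choose $t$ so that $\int e^f\pi_0=1$. Then $0\in[t,t+\varepsilon]$, so $\|f\|\le C\bar\varepsilon$. Moreover $\int f\pi_*=\mathcal D(f)\le D_\varepsilon$.

Suppose $a\le\alpha_\psi\le e^\varepsilon a$ on $K$. The function $\pi_0-\lambda=\pi_0(1-e^{f_*-f})$ is positive only where $f=t$, and negative only where $f=t+\varepsilon$. Hence

$$\int\alpha_\psi(\pi_0-\lambda)\ge ae^{-t}\int e^f(\pi_0-\lambda)=0 .$$

Thus $R_{\rm CLRT}(\varepsilon)\ge\min_\psi R(\psi;\lambda)$. For $\varepsilon=\infty$ the same conclusions hold with $f=f_*$. It follows that

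$$R_{\rm GLRT}-R_{\rm CLRT}(\varepsilon)\le X(\psi_G;\lambda)+q_0\int\alpha_{\psi_G}(\pi_0-\lambda).$$

The last integral equals $\alpha\big[\int(1-e^{-f})\pi_*+\gamma C_\beta/(2dN)+o(\bar\varepsilon+\varrho)\big]$. Since $\Psi(f)+1-e^{-f}=f$, (8) gives

$$R_{\rm GLRT}-R_{\rm CLRT}(\varepsilon)\le q_0\alpha\Big[D_\varepsilon+\frac{\gamma(C_b+C_\beta)}{2dN}+o(\bar\varepsilon+\varrho)\Big].\tag{12}$$

In particular, the right side is $o(\alpha)$ if $\varepsilon_N\to0$.

**Upper bound.** Fix $\varepsilon>0$. By shrinking and mollifying, choose a smooth bounded $g$ with $\operatorname{osc}g<\varepsilon$ and $\mathcal D(g)$ as close to $D_\varepsilon$ as desired. By (B1) and (B2)(i), $\psi=\psi_{0,g}$ has FPR $\alpha e^g(1+o(1))$, so it is eventually feasible. Now

$$R(\psi)-R_*=X(\psi;\pi_*)+q_0\int\alpha_\psi(\pi_0-\pi_*),\tag{13}$$

and $\int\Psi(-g)\pi_*+\int e^g(\pi_0-\pi_*)=-\mathcal D(g)$. By (8), the right side of (13) is $-q_0\alpha(\mathcal D(g)+o(1))$. With (11), this matches (12). Dividing by $R_{\rm CLRT}(\varepsilon)\sim q_0\alpha\log N$ gives the ratio.

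**Agreement of decisions.** We use a margin argument as in [22]. Let $\psi$ be $\varepsilon_N$-CFAR with $R(\psi)\le R_{\rm GLRT}+\alpha\zeta_N$, where $\varepsilon_N,\zeta_N\ge0$ tend to zero. Under (A5), put $t^2=\varepsilon_N+\zeta_N+\gamma/N$. Otherwise, let $t\to0$ so slowly that $t^2$ dominates $\varepsilon_N$, $\zeta_N$ and the $o(1)$ terms in (B2)(i), (9) and (11).

Take $f=0$, $\psi_*=1\{\Lambda\ge0\}$ and $x=\alpha^{-1}\int|\psi-\psi_*|(q_0m_*+q_1m_1)$. By (9), $\inf_K\alpha_\psi\le C\alpha(1+x)$. The constraint therefore bounds the last term of (13) in absolute value by $C\varepsilon_N\alpha(1+x)$. With (11), we get $X(\psi;\pi_*)\le C\alpha t^2(1+x)$.

Split the integral defining $x$ according to whether $|\Lambda|\le t$. By (7) and (9),

$$x\le Ct+\frac{CX(\psi;\pi_*)}{\alpha t}\le C't(1+x).$$

Hence $x=O(t)$. The same argument applies to $\psi_G$. Since $\pi_0\le C\pi_*$, the two rules disagree with probability $O(\alpha t)$. ∎

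### A.3 Proof of Theorem 2

Inequality (12) gives one direction of (2). For the other, it suffices to consider subsequences along which $\varepsilon_N\to\varepsilon\in[0,\infty]$. Fix $\zeta>0$ and choose a smooth compactly supported $\xi$ with $\int|b-\xi|^2\pi_*<\zeta$. Next choose $g_0$ as in (B6) such that, for some $c>0$ and all large $N$,

$$\operatorname{osc}g_0\le(1-c)\varepsilon_N,\qquad\mathcal D(g_0)\ge D_{\varepsilon_N}-\zeta\bar\varepsilon_N .$$

If $\varepsilon>0$, a fixed function works. Indeed, $D_\varepsilon$ is concave and eventually constant in $\varepsilon$, hence continuous on $(0,\infty]$. If $\varepsilon=0$, take $g_0=\varepsilon_Ng_1$, where $g_1$ is a smooth approximation of $1\{\pi_*>\pi_0\}$ with oscillation less than one.

Apply (B6) with exponent $m+2$. The resulting rule is eventually $\varepsilon_N$-CFAR. Replacing $g$ by $g_0$ in (8) costs $o(\bar\varepsilon_N+\gamma/N)$, so (13) gives

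$$R(\psi_{\xi,g})-R_*\le q_0\alpha\big[-D_{\varepsilon_N}+(\zeta+o(1))(\bar\varepsilon_N+\gamma/N)\big].$$

Since $\zeta$ is arbitrary, (11) shows that (12) is an equality. Dividing by $R_{\rm CLRT}(\varepsilon_N)\sim q_0\alpha\gamma/d$ proves (2). The disagreement bound follows from the last part of A.2 with $\zeta_N=O(\varepsilon_N+\gamma/N)$. The tolerance of GLRT follows from (B3).

Finally, suppose a threshold $\gamma'$ gives error at most $R_{\rm GLRT}$. By (10), eventually $\gamma'\le2\gamma$, so this rule is $o(1)$-CFAR by (B2)(i). The agreement statement of Theorem 1 then forces $g=(\gamma-\gamma')/2\to0$. By (8), (13) and (B3), its error minus $R_{\rm GLRT}$ is

$$q_0\alpha\big[\Psi(-g)+o(g^2+\gamma/N)\big]\ge-o(\alpha\gamma/N).\qquad∎$$

### A.4 Proof of Theorem 3

**Part 1** is (12) with $\varepsilon=0$.

**Part 2.** We condition on a sufficient statistic, following Neyman's classical construction. The first order efficiency of such tests is studied in [17].

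Let $\bar{\mathsf t}$ be the average of the canonical statistic $\mathsf t$ of the null family. In a full regular family, the mean map is a diffeomorphism onto the interior of the convex support [23, Ch. 3]. When $\bar{\mathsf t}$ lies in this interior, $\tilde\eta$ is its inverse image. Every $\mathbb E_z\mathsf t$ lies in the interior, because the distributions are mutually absolutely continuous. We can therefore enlarge $K_1$ so that $\tilde\eta\in K_1$ w.h.p. under both $M_*$ and $M_1$.

Fix a smooth compactly supported $\xi$, and let $\psi_\pm=\psi_{\xi,\pm N^{-3/4}}$. Let $a_\pm(\tilde\eta)$ be their null expectations given $\bar{\mathsf t}$. By sufficiency, these functions do not depend on $\eta$. We claim that the set $\mathcal B\subset K_1$ where $a_-\le\alpha\le a_+$ fails has negligible volume.

Fix $\eta\in K_1$ and consider the window $|v|\le N^{-1/2}$. There, the $v$-marginal of (5) is $\varphi(v)(1+O(1/N))$ by parity. By (15) below, its part on $\{\psi_\pm=1\}$ is $\alpha\varphi(v)[1\pm(1+o(1))N^{-3/4}]$. Let $\mathcal V$ be the set of $v$ in the window for which $\tilde\eta\in K_1$ and $a_+(\tilde\eta)<\alpha$. Then

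$$0\ge\mathbb E_{0,\eta}\big[(\psi_+-\alpha)1\{V\in\mathcal V\}\big]\ge c\,\alpha N^{-3/4}\operatorname{vol}(\mathcal V)-O(N^{-r/2}).$$

As $r$ is arbitrary, $\operatorname{vol}(\mathcal V)$ is negligible. The case $a_->\alpha$ is symmetric. Since $O(N^k)$ such windows cover $K_1$, the claim follows.

By the remark at the end of A.5, $\bar{\mathsf t}$ has density $O(N^{k/2})$ under $M_*$ and $M_1$, apart from negligible mass. Thus $\{\tilde\eta\in\mathcal B\}$ is negligible under both.

When $\bar{\mathsf t}$ corresponds to a point of $K_1\setminus\mathcal B$, let $\psi$ be a convex combination of $\psi_-$ and $\psi_+$ with conditional FPR $\alpha$. Otherwise let $\psi=\alpha$. This rule has FPR $\alpha$ on all of $H$. By (7), (8) and (13), up to a negligible term,

$$R(\psi)-R_*\le X(\psi_-;\pi_*)+X(\psi_+;\pi_*)=\frac{q_0\alpha\gamma}{dN}\Big[\int|b-\xi|^2\pi_*+o(1)\Big].$$

Let $\xi$ approach $b$ in $L^2(\pi_*)$ and use (11).

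**Part 3.** We use analytic continuation in the manner of Linnik [18]. Let $x\sim\mathcal N(\mu,\mathrm{Id}_2)$ with

$$\mu=(\eta,\eta^{\sqrt2})+\theta\,\boldsymbol n(\eta),\qquad1<\eta<2,\quad|\theta|<\theta_0,$$

where $\boldsymbol n$ is the unit normal to the curve and $\theta_0$ is small. The FIM is diagonal, and (A1)–(A5) hold for any priors satisfying (A4).

Suppose $\psi$ has constant FPR $a$ on $K$, which contains an interval. The function $F(\mu)=\mathbb E_\mu\psi-a$ extends to an entire function on $\mathbb C^2$. Hence $F(e^w,e^{\sqrt2w})=0$ for all complex $w$. Replace $w$ by $w+2\pi\mathrm i n$, $n\in\mathbb Z$. This shows that $F(e^w,\cdot)$ vanishes on a dense subset of a circle, so $F\equiv0$. Therefore $R(\psi)=q_0a+q_1(1-a)$, whose minimum is $\min(q_0,q_1)$. ∎

### A.5 Proof of B2

Expansions of this kind are classical [19]. We include a proof to avoid a rank condition on the higher derivatives of $\ell$. The high frequency step uses integration by parts in the spirit of [20].

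**Stochastic expansion.** Let $z=(0,\eta)$. Regard $\mathcal R=(L-\mathbb E_zL)(z+\cdot)$ as an element of an $L^2$ Sobolev space of high order on a small ball. All moments of $\sqrt N\|\mathcal R\|$ are bounded.

By (B1) and the implicit function theorem, $(U,V)$ equals $F=\sqrt N\Phi(\mathcal R)$ w.h.p. Here $\Phi(0)=0$, and $\Phi$ has any prescribed number of bounded derivatives near zero if the Sobolev order is large enough. Set $F=0$ when $\mathcal R$ is outside this neighborhood. The Taylor coefficients of $\Phi$ at zero are smooth in $\eta$ and involve finitely many derivatives of $\mathcal R$ at the origin. Thus, in this neighborhood,

$$F=\sum_{i=0}^rN^{-i/2}Q_i(Y)+O\big(N^{-(r+1)/2}\|\sqrt N\mathcal R\|^{r+2}\big).$$

The vector $Y$ consists of normalized centered sums, and $Q_i$ is a homogeneous polynomial of degree $i+1$. The leading term is $Q_0(Y)=N^{-1/2}\sum_i\mathsf u(x_i)$, where $\mathsf u=(\ell_e,I_{\eta\eta}^{-1/2}\nabla_\eta\ell)$ has identity covariance.

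**Low frequencies.** For $|t|\le N^\delta$, expand $e^{\mathrm it\cdot(F-Q_0)}$ in powers of $N^{-1/2}$. Each resulting term $\mathbb E[Y^\nu e^{\mathrm it\cdot Q_0(Y)}]$ is a derivative of the characteristic function of $Y$. Its cumulant expansion needs only moments, and gives

$$\mathbb Ee^{\mathrm it\cdot F}=e^{-|t|^2/2}\sum_{i=0}^rN^{-i/2}\hat P_i(\mathrm it)+O\big(N^{-(r+1)/2+C_r\delta}\big).\tag{14}$$

The formal expansion is unchanged when $Y$, $t$ and $N^{-1/2}$ all change sign, so the polynomial $\hat P_i$ has the parity of $i$. The inverse Fourier transform of the sum defines (5).

The same calculation applies with the weight $1+Y_0^4$. Its leading coefficient is $1+3(\mathbb EY_0^2)^2$, since $Y_0$ is uncorrelated with $Q_0(Y)$.

Suppose the frequencies $|t|>N^\delta$ contribute negligibly. Fourier inversion then bounds the difference of densities by $N^{-(r+1)/2+C'_r\delta}$. Both measures have negligible mass outside a ball of radius $N^\delta$. For small $\delta$, this gives total variation error $O(N^{-r/2})$.

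For (i), suppress the high frequencies by adding $N^{-\delta/2}$ times an independent standard Gaussian vector to $F$. The smoothed version of (5) has the tails claimed in (i). The noise changes $|U|$ by $o(\gamma^{-1/2})$ w.h.p., which changes these tails by a factor $1+o(1)$. This proves (i).

**High frequencies under (A5).** The sample space is connected, so no nonzero combination of the coordinates of $\mathsf u$ has identically zero gradient in $x$. By compactness, there is a smooth compactly supported $\chi_1(x)\ge0$ such that

$$\Gamma_{ab}=\mathbb E[\chi_1\nabla_x\mathsf u_a\cdot\nabla_x\mathsf u_b]$$

is uniformly positive definite on $K_1$. Let $\hat\Gamma$ be the corresponding sample average, and define

$$\partial_a=N^{-1/2}\sum_i\chi_1(x_i)\nabla_x\mathsf u_a(x_i)\cdot\nabla_{x_i}.$$

Integration by parts gives

$$\mathbb E[\partial_aG]=-\mathbb E\Big[G\,N^{-1/2}\sum_i\frac{\operatorname{div}(p\chi_1\nabla_x\mathsf u_a)}{p}(x_i)\Big].$$

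The summands on the right are centered, smooth and compactly supported. So this normalized sum and its iterated $\partial$-derivatives have bounded moments.

All iterated $\partial$-derivatives of $\sqrt N\mathcal R$ are bounded, being averages of bounded terms. The chain rule shows that the matrix $M=(\partial_aF_b)$ equals $\hat\Gamma+O(\|\mathcal R\|)$. Let $\chi$ be a smooth cutoff function of $\|\mathcal R\|^2+\|\hat\Gamma-\Gamma\|^2$, equal to one near zero and with small support. Then $\chi=1$ w.h.p. On its support, $M^{-1}$ and the required iterated derivatives of $\chi$ and $M^{-1}$ are bounded.

Choose the coordinate $t_b$ of largest modulus, and use

$$\mathrm it_b\,e^{\mathrm it\cdot F}=\sum_a(M^{-1})_{ba}\,\partial_ae^{\mathrm it\cdot F}.$$

Integrating by parts $n$ times gives $|\mathbb E[\chi e^{\mathrm it\cdot F}]|\le C_n|t|^{-n}$, and likewise with the weight $1+Y_0^4$. Inserting $\chi$ changes (14) negligibly. Choose $\delta$ given $r$, then $n$, then the Sobolev order. This proves (ii). ∎

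*Remark.* The high frequency argument also applies directly to $F=\sqrt N(\bar{\mathsf t}-\mathbb E_z\mathsf t)$ in A.4, uniformly for $z$ in a compact set. The function $\mathsf t$ is smooth with nonsingular covariance, and $M=\hat\Gamma$. Hence this $F$ has a bounded density apart from negligible mass.

### A.6 Proof of B4

We apply Laplace's method [21] and track the size of the prior. By (B1) and (A3), the likelihood is at most $e^{NL(\hat z)-cN^{2\delta}}$ outside a ball of radius $N^{-1/2+\delta}$ around $\hat z$. Inside, expand $L$ to fourth order. The cubic term is odd, so the likelihood has integral

$$e^{NL(\hat z)}(2\pi/N)^{(d+k)/2}\det j(\hat z)^{-1/2}\big(1+O_\prec(1/N)\big)$$

and barycenter $\hat z+O_\prec(1/N)$. The corresponding statements hold on $\theta=0$, with $\tilde z$, $k$ and $j_{\eta\eta}(\tilde z)$.

Let $w=\pi_0(\tilde\eta)^{1/3}\ge N^{-2/5}$. For a displacement $v\prec N^{-1/2}$ from $\tilde z$, (A4) bounds the first order Taylor remainders of $\pi_1$ and $\pi_*$ by

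$$C\min(|v|^2,w^2|v|)\le C|v|^{5/4}w^{3/2}.$$

Relative to $w^3$, this is $O_\prec(N^{-5/8}w^{-3/2})$. The errors from the barycenters and from taking logarithms are $O_\prec(N^{-1}w^{-2})$, which is smaller. Also $\hat z-\tilde z=N^{-1/2}TU+O_\prec(1/N)$ and $\det I=\det J\det I_{\eta\eta}$ at $\tilde z$. For $f=0$, the definitions of $\pi_*$ and $\gamma$ now give

$$\begin{aligned}\Lambda={}&\frac{W-\gamma}2+\frac U{\sqrt N}\cdot T^\top\nabla\log\frac{\pi_1}{\sqrt{\det I}}(\tilde z)\\&-\frac12\log\frac{\det j(\hat z)}{\det I(\hat z)}+\frac12\log\frac{\det j_{\eta\eta}(\tilde z)}{\det I_{\eta\eta}(\tilde z)}+O_\prec(N^{-5/8}w^{-3/2}).\end{aligned}$$

At the true parameter, put $a_1=\operatorname{tr}(I^{-1}\nabla^2\ell)$ and $a_0=\operatorname{tr}(I_{\eta\eta}^{-1}\nabla^2_{\eta\eta}\ell)$. Let $\mathrm{res}_z$ and $\mathrm{res}_\eta$ denote centered residuals after linear regression on $\nabla_z\ell$ and on $\nabla_\eta\ell$.

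Differentiating $\mathbb E_z\nabla^2\ell=-I$ gives $-\mathbb E\nabla^3\ell-\nabla I=\operatorname{Cov}(\nabla^2\ell,\nabla\ell)$. Substitute the linear expansions of $\hat z$ and $\tilde z$. The two log ratios are then minus the sample averages of $\mathrm{res}_za_1$ and $\mathrm{res}_\eta a_0$, up to $O_\prec(1/N)$. Moreover,

$$\mathrm{res}_\eta a_0=\mathrm{res}_za_0+\mathbb E[a_0\ell_e]\cdot\ell_e,$$

and the average of $\ell_e$ is $U/\sqrt N+O_\prec(1/N)$. This produces the second term of (1), whose evaluation at $\tilde\eta$ costs $O_\prec(1/N)$. What remains is $Y_0/\sqrt N$, where

$$Y_0=\frac1{2\sqrt N}\sum_i\mathrm{res}_z(a_1-a_0)(x_i)$$

is uncorrelated with the score.

For general $f$, the ratio $m_\lambda/m_*$ is a posterior mean of $e^{-f}$. Its logarithm differs from $-f(\tilde\eta)$ by at most $2\|f\|$, and also by $O_\prec(N^{-1/2})$. ∎

### A.7 Proof of B5

**Restriction to $\Omega$.** For $\psi=\psi_{\xi,g}$,

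$$\int_{\Omega^c}\big[q_0m_\lambda\psi+q_1m_1(1-\psi)\big]=o(\alpha/N).$$

Indeed, $M_\lambda(W>4\gamma)=O(N^{-2d}\gamma^C)$, and there are no misses on this event. If $W\le4\gamma$ and $\pi_0(\tilde\eta)<N^{-6/5}$, then (B1) and (A4) give $\pi_0(\eta)\le8N^{-6/5}$ w.h.p. By (4), the false alarms there contribute $O(\alpha N^{-6/5})$. Under $y=1$ we also have $\theta\prec N^{-1/2}$, so this event has mass $O(N^{-6/5-d/2+\delta})$ for every $\delta>0$. The displayed integrand dominates that of (7), so we may restrict (7) to $\Omega$.

On $\Omega$, (B1) gives $m_1\le e^{NL(\hat z)}$ and $m_\lambda\ge cN^{-6/5-k/2}e^{NL(\tilde z)}$ w.h.p. under both mixtures. Thus $e^\Lambda\le N^C$ apart from negligible mass. Consequently, events that are negligible under the null can be dropped from (7).

**Proof of (8) under (A5).** On $\Omega$, $\lambda$ changes by a factor $1+o(1)$ over distances $O_\prec(N^{-1/2})$ from $\tilde\eta$. Integrating (5) against $\lambda$ shows that, up to the total variation remainder, $(U,\tilde\eta)$ has density $(1+o(1))\varphi(u)\lambda(\tilde\eta)$ on $\Omega$. With the weight $1+Y_0^4$, the density is at most a constant times this.

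Write $s=(|u|^2-\gamma)/2$ and $\omega=u/|u|$. For bounded $s$,

$$\varphi(u)\,du=(1+o(1))\,\alpha e^{-s}\,ds\,d\omega,$$

where $d\omega$ is the uniform probability on the sphere. We also have $S=s+f+o(1)$ and $\partial S/\partial s=1+o(1)$. Along each ray, $\psi=1$ exactly when $S\ge\tau$, where

$$\tau=f-g+(1+o(1))\sqrt{\gamma/N}\,(b-\xi)\cdot\omega .$$

If $\Lambda$ is replaced by $S$ in (7), the radial integral is $\int_0^\tau(1-e^{-S})\,dS=\Psi(\tau)$. We obtain $(1+o(1))q_0\alpha\iint\Psi(\tau)\pi_*\,d\omega\,d\eta$ over $\{\pi_0\ge N^{-6/5}\}$. Expand $\Psi$ at $f-g$, and use $\int\omega\,d\omega=0$ and $\int\omega\omega^\top d\omega=\mathrm{Id}/d$. This gives the right side of (8).

It remains to bound the cost of replacing $\Lambda$ by $S$. Since $|\Delta|\le1$ w.h.p., the integrand changes by at most

$$C|\Delta|\Big(1\big\{\psi\ne1\{S\ge0\}\big\}+1\{|S|\le|\Delta|\}\Big).$$

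By the weighted density bound, the first term integrates to at most

$$C\alpha\int h\,\big(|f-g|+|b-\xi|\sqrt{\gamma/N}\big)\pi_* .$$

The second term is at most $Ch(1+Y_0^4)\min(1,(h/|S|)^3)\,1\{|S|\le1\}$, which integrates to $O(\alpha\int h^2\pi_*)$. By (6) and Cauchy–Schwarz, both are $o\big(\alpha(\|f\|+\|g\|^2+\gamma/N)\big)$.

**Proof of (8) without (A5).** Put $s=(W-\gamma)/2$. By (B1) and (B4), w.h.p. on $\Omega$ we have $\Lambda=s+f(\eta)+o(1)$, and $\psi$ compares $s$ with $-g(\eta)+o(1)$. By (B2)(i), $\Pr(s\ge t)=\alpha e^{-t}(1+o(1))$ locally uniformly in $t$. The same radial integral gives (8) with remainder $o(1)$.

**Proof of (9).** Outside $\Omega$, both events have $q_0m_*\le e\min(q_0m_*,q_1m_1)$, so they contribute $o(\alpha/N)$ by the first step. On $\Omega$, $\Lambda=(W-\gamma)/2+o(1)$ w.h.p. This gives the first bound, and also the second when $\varrho=1$.

Under (A5), $|\Lambda|\le t$ implies $|S|\le2t$ or $|S|\le2|\Delta|$. By the density bounds above, these events have masses $O(\alpha t)$ and $O(\alpha\int h\pi_*)=o(\alpha\sqrt{\gamma/N})$.

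**Proof of (10).** By the first step, (B4) and (B2)(i),

$$q_1M_1(W<c\gamma)\sim q_0\,\mathbb E\big[e^{(\chi_d^2-\gamma)/2};\,\chi^2_d<c\gamma\big]=\frac{q_0e^{-\gamma/2}(c\gamma/2)^{d/2}}{\Gamma(d/2+1)}.$$

Here we passed from tail probabilities to the expectation by integrating by parts. Since $\alpha\sim e^{-\gamma/2}(\gamma/2)^{d/2-1}/\Gamma(d/2)$, this is (10). ∎

### A.8 Proof of B6

We correct the threshold iteratively, following the idea of [15, 16]. For bounded $t\in\mathbb R$ and $\xi'\in\mathbb R^d$, let $\alpha\varphi(v)G(\eta,v,t,\xi')$ be the integral of (5) over

$$\big\{u:\ |u+\xi'/\sqrt N|^2\ge\gamma-2t+|\xi'|^2/N\big\}.$$

Shift $u$ and expand. The term linear in $\xi'/\sqrt N$ vanishes by symmetry, leaving

$$G=G_0(t)+N^{-1/2}G_1(\eta,v,t)+N^{-1}G_2(\eta,v,t,\xi').\tag{15}$$

Here $G_0(t)=\Pr(\chi_d^2\ge\gamma-2t)/\alpha$ satisfies $G_0(0)=1$ and converges locally to $e^t$ with all derivatives. The functions $G_1,G_2$ are polynomials in $v$. Their coefficients, and all derivatives of these, are bounded by powers of $\gamma$. Since $P_1$ is odd, $G_1$ is odd in $v$.

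Put $\eta_v=\eta+N^{-1/2}I_{\eta\eta}^{-1/2}v$. By (B2), the FPR of $\psi_{\xi,g}$ divided by $\alpha$ is, up to $O(N^{-m})$,

$$\int G\big(\eta,v,g(\eta_v),\xi(\eta_v)\big)\varphi(v)\,dv=:G_0(g(\eta))+\mathcal E[g](\eta).$$

Let $g,g'$ have uniformly bounded derivatives of each order. Taylor expansion in $\eta_v-\eta$ gives, for every $n$,

$$\|\mathcal E[g]\|_{C^n(K_1)}\le\frac{\gamma^{C}}N,\qquad\|\mathcal E[g]-\mathcal E[g']\|_{C^n(K_1)}\le\frac{\gamma^{C}}{\sqrt N}\|g-g'\|_{C^{n+1}}.$$

The first bound holds because the terms of order $N^{-1/2}$ are odd in $v$.

Let $\chi_2$ be smooth, equal to one on $K$, and supported in the interior of $K_1$. Define

$$g^{(0)}=G_0^{-1}(e^{g_0}),\qquad g^{(i+1)}=G_0^{-1}\big(e^{g_0}-\chi_2\,\mathcal E[g^{(i)}]\big).$$

By induction, each iterate has uniformly bounded derivatives and lies within $o(\|g_0\|)+O(\gamma^C/N)$ of $g_0$. On $K$, the residual of $g^{(i+1)}$ is

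$$\mathcal E[g^{(i+1)}]-\mathcal E[g^{(i)}]=O\big(\gamma^CN^{-(i+3)/2}\big).$$

Finitely many steps make it $O(N^{-m})$. ∎
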